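\documentclass[a4paper,11pt]{article}
\usepackage[margin=25truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{\mathrm{C}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Mem}{\mathcal{M}}
\newcommand{\Rea}{\mathcal{R}}
\newcommand{\St}{\mathcal{S}_\epsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bM}{\mathbf{M}}

\begin{document}

\title{A one-sided folk theorem for mutual learning under asymmetric information reference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When two individuals adapt to each other, one of them may know more about their shared past. Simulations of the repeated prisoner's dilemma have suggested that exploitation then runs in one direction, against the better informed learner. Here we determine which payoffs are locally stable under coupled replicator learning when memories are long and actions are subject to rare errors. In any prisoner's dilemma, let one player refer to the last $n$ actions of both players, and the other only to the last $n$ actions of the opponent. As the error rate tends to zero and then $n$ tends to infinity, the set of stable payoffs converges to the set of all feasible payoffs that give the better informed player at least the payoff of mutual defection. The other player has no such guarantee and can be held arbitrarily close to the sucker's payoff. When the asymmetry is a sufficiently large difference in memory length, we prove the same characterization, with the minmax payoff as the threshold, for every finite two-player game in which the limiting set has an interior. Thus, of the two individual rationality constraints in the folk theorem, only that of the better informed player survives. The results concern local stability, and we do not estimate the sizes of the basins of attraction.
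\end{abstract}

\section{Introduction}
Unequal relationships can persist even though both parties keep adjusting their behavior in their own interest. One possible source of the inequality is a difference in what the parties remember. A person who recalls more can respond to more circumstances, but a person who recalls less is harder to move. Which of them can exploit the other, and how far can the exploitation go?

The repeated prisoner's dilemma (PD) gives this question a precise form. In each round, two players cooperate (C) or defect (D). A player receives $R$, $S$, $T$, or $P$ for the outcome CC, CD, DC, or DD, where that player's action is written first and $T>R>P>S$. A memory-$n$ strategy refers to the last $n$ actions of both players. A reactive-$n$ strategy refers only to those of the opponent \cite{Glynatsi2024}. Either kind can secure $P$ by always defecting. The folk theorem says that this individual rationality constraint, one for each player, is essentially the only restriction on the feasible payoffs that patient players can sustain in equilibrium \cite{Fudenberg1986,Barlo2016}.

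Fujimoto and Kaneko let both players improve their strategies by coupled replicator dynamics. They showed that exploitation arises between two reactive learners \cite{Fujimoto2019}, and then matched a memory-one learner with a reactive one \cite{Fujimoto2021}. In their simulations the reactive player could exploit the memory-one player, whereas the reverse was never seen. They attributed this to generosity caused by self-reference, and reported that it holds when $T+S>R+P$. They left open whether, with longer memories, the better informed learner exploits or is exploited.

Existing theory does not settle this question. Against a fixed opponent, memory beyond that of the opponent is useless \cite{Press2012,Levinsky2020}. For players with equal recall, Ashkenazi-Golan et al.\ \cite{Ashkenazi2024} proved that learning can approach the individually rational payoffs of the bounded-recall folk theorem, by local convergence to essentially strict equilibria. For unequal recall, Fujimoto, Ariu, and Abe \cite{Fujimoto2024a,Fujimoto2024b} obtained convergence results in zero-sum games in which one player remembers one round and the other none. Other studies concern evolution between different short-memory classes \cite{Schmid2022}, local optima against a fixed opponent \cite{Mirani2022}, and populations of reactive learners \cite{Wolfe2026}.

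In this study, we characterize the stable payoffs for long memories and rare errors. For memory-$n$ against reactive-$n$ in any PD, they fill out the feasible payoffs that give the memory-$n$ player at least $P$ (Theorem~\ref{T1}). Exploitation therefore occurs in both directions, but only the player without self-reference can be pushed below $P$, and that player can be pushed almost to $S$. The same one-sided folk theorem holds in every finite two-player game that satisfies a full-dimensionality condition, if one player's memory is sufficiently longer than the other's (Theorem~\ref{T2}). The exploiter is neither committed nor farsighted. Both players follow the same learning rule, and the outcomes are reached from open sets of initial strategies.

The proofs draw on several earlier ideas. That a longer memory can make the opponent's payoff concave, and thereby damp oscillations, was discovered in \cite{Fujimoto2024a}. Statistical reviews \cite{Radner1985}, delayed release of information \cite{Abreu1991}, and incentives supplied by an indifferent player \cite{Ely2002} are familiar in repeated games. It is also known that a player with imperfect recall can be locally optimal without being globally optimal \cite{Piccione1997,Tewolde2024}. The task here is to realize arbitrary payoffs by such local optima and to keep them stable while the opponent also learns.

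We proceed as follows. In \S~\ref{S2}, we formulate the dynamics and give a criterion for stability. In \S~\ref{S3}, we present a small example and state the two theorems. In \S~\ref{S4}, we show how the lack of self-reference permits exploitation. In \S~\ref{S5}, we treat general classes and games.

\section{Formulation of learning between classes}
\label{S2}
\subsection{Classes and strategies}
Players X and Y have finite action sets $A$ and $B$, each with at least two elements, and payoffs $U$ and $V$ on the set of outcomes $\Omega=A\times B$. From now on, X's action is written first. Let $F$ be the convex hull of the pairs $(U(a,b),V(a,b))$, and define
\[
\underline u=\min_{\mu}\max_{a\in A}U(a,\mu),\qquad F_X=\{(u,v)\in F:u\ge\underline u\},
\]
where $\mu$ ranges over Y's mixed actions. In the PD, $\underline u=P$.

A \emph{class} of depth $n\ge1$ is a partition of the histories $\Omega^n$ into cells. A strategy in the class assigns a distribution of intended actions to each cell. The memory-$n$ class $\Mem_n$ distinguishes all histories. The reactive-$n$ class $\Rea_n$ distinguishes only the opponent's actions. Each intended action is independently replaced by a uniformly random one with probability $\epsilon\in(0,1)$, and histories record realized actions. Hence every history occurs, and no part of a strategy escapes learning.

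Throughout, X uses $\Mem_m$ and Y uses a class $\mathcal Y$ of depth $n\le m$. Their strategies are $x=(x_{h,a})$ and $y=(y_{I,b})$, where $h\in\Omega^m$ and $I$ is a cell of $\mathcal Y$.

\subsection{The repeated game with fixed strategies}
The histories in $\Omega^m$ form an irreducible Markov chain with transition matrix $\bM$ and stationary distribution $p=p\bM$. The payoffs $u(x,y)$ and $v(x,y)$ are the stationary means of $U$ and $V$. The \emph{bias} $\beta$ of a reward solves $\beta-\bM\beta=f$, where $f(h)$ is the expected reward in the round after $h$ minus the stationary mean. It is unique up to a constant. With $\beta$ the bias of $U$ and $h'$ the next history, the \emph{advantage} of $a$ at $h$ is
\[
\Delta^U_{x,y}(h,a)=\Ex[\,U+\beta(h')\mid h,\ \text{X intends }a\,]-u-\beta(h).
\]
We define $\Delta^V_{x,y}(h,a)$, and advantages of Y's actions, in the same way. We use three standard facts about finite Markov decision processes \cite{Puterman1994,Cao2007}.

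First, for any other strategy $x'$,
\begin{equation}
u(x',y)-u(x,y)=\sum_h p_h(x',y)\sum_a x'_{h,a}\,\Delta^U_{x,y}(h,a).
\label{Ediff}
\end{equation}
The same identity holds for other rewards and for changes of $y$.

Second, $x$ is a best reply to $y$ if and only if all $\Delta^U_{x,y}(h,a)$ are nonpositive. The best replies share one bias, and they are exactly the strategies that use only \emph{optimal actions}, namely those with advantage zero for this bias. This bias and the optimal actions depend only on the last $n$ outcomes. If $y$ is reactive, they depend only on X's own last $n$ actions.

Third, stationary distributions, payoffs, and advantages are rational functions of $(\epsilon,x,y)$. They are analytic near every point at which the chain has a single recurrent class, including such points with $\epsilon=0$.

\subsection{Learning dynamics and stable payoffs}
The players learn by the coupled replicator dynamics
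\begin{equation}
\dot x_{h,a}=x_{h,a}\Big(\frac{\partial u}{\partial x_{h,a}}-\sum_{a'}x_{h,a'}\frac{\partial u}{\partial x_{h,a'}}\Big),\qquad
\dot y_{I,b}=y_{I,b}\Big(\frac{\partial v}{\partial y_{I,b}}-\sum_{b'}y_{I,b'}\frac{\partial v}{\partial y_{I,b'}}\Big).
\label{Edyn}
\end{equation}
For two actions, this is the learning rule of \cite{Fujimoto2021}. By Eq.~(\ref{Ediff}), the \emph{growth rates} in parentheses equal $p_h\Delta^U(h,a)$ and $\sum_{h\in I}p_h\Delta^V(h,b)$, respectively.

We call a fixed point \emph{stable} if it is Lyapunov stable and all trajectories starting sufficiently near it converge to fixed points. Payoffs arbitrarily close to those of a stable point are thus reached from an open set of initial strategies. Convergence to the point itself is not required, because fixed points typically form continua. We write $\St(\Mem_m,\mathcal Y)$ for the set of payoff pairs of stable fixed points.

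\begin{proposition}
\label{P1}
At every stable fixed point, and at the limit of every convergent interior trajectory, $x$ is a best reply to $y$. In particular, $u\ge\underline u-\epsilon(\max U-\min U)$ there.
\end{proposition}
\begin{proof}
If $\Delta^U(h,a)>0$ at the limit of an interior trajectory, then $x_{h,a}$ grows without bound, which is impossible. So the limit is a best reply. Stable fixed points lie in the closure of the set of such limits. The bound follows because, by the minimax theorem, X has a mixed action that guarantees $\underline u$ in the absence of errors.
\end{proof}

When both players use $\Mem_n$, the proposition applies to both. Then both individual rationality constraints hold up to $O(\epsilon)$.

\subsection{A criterion for stability}
Let $x^*$ be a best reply to $y^*$. Let $\mathcal X_0$ be the face of all best replies to $y^*$, and let $\mathcal Y_0$ be the face that has $y^*$ in its relative interior. Assume $k=\dim\mathcal Y_0\ge1$, and let $\nabla$ denote differentiation along $\mathcal Y_0$. Consider the following conditions.
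\begin{itemize}
\item[(a)] At $(x^*,y^*)$, every action unused by $y^*$ has a negative growth rate, $\nabla v=0$, and $H=\nabla^2v$ is negative definite.
\item[(b)] There is a smooth function $\phi$ on $\mathcal Y_0$ near $y^*$, with $\phi(y^*)=0$ and $\nu=\nabla\phi(y^*)\ne0$, such that $u(\cdot,y)$ is constant on $\mathcal X_0$ whenever $\phi(y)=0$.
\end{itemize}
If $k=1$, any $\phi$ with a simple zero at $y^*$ satisfies (b). Under (b), the dynamics on the invariant face $\mathcal X_0\times\mathcal Y_0$ take the form
\[
\dot x=\phi(y)\,d(x,y),\qquad \dot y=G(y)\nabla v,
\]
where $d$ is smooth and $G$ is positive definite. Let $c=\partial_d\nabla v$ be the derivative of $\nabla v$ in the direction $d$ at $(x^*,y^*)$.

\begin{lemma}
\label{L1}
Suppose that (a) and (b) hold and that $\nu^\top H^{-1}c>0$. Suppose also that $k=1$ or that $|c|$ is below a positive threshold, which is locally uniform in $(G,H,\nu)$. Then $(x^*,y^*)$ is stable.
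\end{lemma}
\begin{proof}
Extend the vector field analytically across the boundary of the strategy space. The eigenvalues transverse to $\mathcal X_0\times\mathcal Y_0$ are the growth rates of the excluded actions, and they are negative. Within the face, the Jacobian has its range in $\mathbb Rd\oplus\mathbb R^k$, where it acts as
\[
\mathbf J=\begin{pmatrix}0&\nu^\top\\ Gc&GH\end{pmatrix},\qquad \det\mathbf J=-\det(GH)\,\nu^\top H^{-1}c .
\]
For $k=1$, the trace is negative and the determinant is positive. For small $c$, $k$ eigenvalues lie near the negative eigenvalues of $GH$, and the determinant shows that the remaining one is negative. In both cases all eigenvalues of $\mathbf J$ have negative real parts.

Since $\mathbf J$ is invertible, the equations $\phi=0$ and $\nabla v=0$ define a manifold of fixed points of codimension $k+1$ in the affine hull of the face. Its dimension equals the number of remaining eigenvalues. We now apply the generalized principle of linearized stability \cite{Pruss2009}. It states that a point on a $j$-dimensional manifold of fixed points, at which all but $j$ eigenvalues have negative real parts, is Lyapunov stable, and that nearby trajectories converge to points of the manifold.
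\end{proof}

\section{Results for mutual learning}
\label{S3}
\subsection{Memory-one against reactive}
\label{S3-1}
The direction of exploitation can already be reversed at depth one. Take $(T,R,P,S)=(9,7,1,0)$, which satisfies $2R>T+S>R+P$, and first set $\epsilon=0$. Let Y cooperate surely after X's C, and with probability $q$ after X's D. Let X cooperate with probability $\lambda/(1+\lambda)$ after DC, and defect otherwise.

Each C of X is followed by one round of DC and then, on average, by $1/(q\lambda)$ further defections of X. Hence
\[
u=\frac{q\lambda(9+7q)+1+8q}{2q\lambda+1},\qquad v=\frac{q\lambda(9-2q)+1-q}{2q\lambda+1}.
\]
Up to positive factors, $\partial_\lambda u$ is $\phi=7-9q$, and $\partial_qv$ is $\Psi=-4q^2\lambda^2+(7-4q)\lambda-1$. Both vanish at $(q,\lambda)=(7/9,9/28)$, where $\partial_q\Psi<0$ and $\partial_\lambda\Psi=7/3$. Thus $H<0$ and $\nu c<0$.

X is at a best reply. Indeed, relative to unconditional defection, the advantage of C is $7-9q=0$ after X's own D and $6-8q<0$ after X's own C. Y's sure cooperation is strictly favored, for the following reason. Y loses $2$ by cooperating in a round in which X cooperates. Since $\partial_qv=0$, Y must gain by cooperating in a round in which X defects, and X always defects after its own C.

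These strict inequalities and simple zeros persist for small $\epsilon>0$. Lemma~\ref{L1} then gives a stable fixed point with payoffs near $(65/9,25/18)$, at which the memory-one player exploits the reactive one. So the one-sidedness reported in \cite{Fujimoto2021} does not hold for every payoff matrix with $T+S>R+P$.

\subsection{Long memories}
Let $d_H$ denote the Hausdorff distance. In the first theorem, the players look equally far back and differ only in self-reference.

\begin{theorem}
\label{T1}
Let $T>R>P>S$ and $\delta>0$. For every sufficiently large $n$, there is $\epsilon_0>0$ such that
\[
d_H\big(\St(\Mem_n,\Rea_n),\ \{(u,v)\in F:u\ge P\}\big)\le\delta\qquad\text{for all }0<\epsilon<\epsilon_0 .
\]
\end{theorem}

In the second theorem, the game is general and Y may refer to its own actions, but X looks further back.

\begin{theorem}
\label{T2}
Consider a finite two-player game in which $F_X$ has nonempty interior in $\mathbb R^2$, and let $\delta>0$. Let $n$ be sufficiently large, and let $\mathcal Y$ be any class of depth $n$ that refines $\Rea_n$, such as $\Rea_n$ or $\Mem_n$. Then, for every sufficiently small $\epsilon>0$, there is $m_0$ such that
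\[
d_H\big(\St(\Mem_m,\mathcal Y),\,F_X\big)\le\delta\qquad\text{for all }m\ge m_0 .
\]
\end{theorem}

In both theorems, Proposition~\ref{P1} shows that all stable payoffs are near $F_X$. By compactness, it remains to approximate each point of a dense subset of $F_X$ by stable payoffs.

\section{Emergence of exploitation from the lack of self-reference}
\label{S4}
Here we prove Theorem~\ref{T1}. Play will consist of blocks in which Y follows a script. After each block, X chooses between a short and a long block. X is indifferent between them, whereas Y is not. We set $\epsilon=0$ until \S~\ref{S4-3}.

\subsection{Construction of blocks}
Take a periodic sequence of outcomes that begins with DD, contains all four outcomes, and has mean payoffs $(u^\circ,v^\circ)$ with $u^\circ>P$. Such means are interior to $F$ and dense in $F_X$. Fix a large $\vartheta>4$ for which $\vartheta(T-P)/(R-S)$ is irrational, and put
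\[
(u_0,v_0)=(1-\vartheta^{-1})(u^\circ,v^\circ)+\vartheta^{-1}(S,T).
\]
This point is interior to $F$, and $P<u_0<u^\circ$. Asymptotic notation in this section refers to $n\to\infty$ with these choices fixed.

Let $\kappa=T-R-P+S$. We will need a probability $\eta$ that satisfies
\begin{equation}
(1-\eta)(R-S)<T-u_0,\qquad \eta\kappa<u_0-P.
\label{Eeta}
\end{equation}
If $u_0-P\ge\kappa$, these inequalities hold for $\eta$ slightly below $1$. Otherwise $T-u_0>R-S$, and they hold for $\eta$ slightly above $0$. Fix a closed interval $J\subset(0,1)\setminus\{1/2\}$ of positive length on which they hold, with $J\subset(1/2,1)$ if $\kappa=0$.

Changing Y's action from D to C adds $e_1=(T-P,S-P)$ to the payoffs if X defects, and $e_2=(R-S,R-T)$ if X cooperates. Choose real $\alpha_1,\alpha_2,\gamma$ such that
\begin{equation}
(S,T)+\alpha_1e_1+\alpha_2e_2=(u_0,v_0+\gamma),\qquad \gamma\,(2\eta-1)>0\ \text{ for }\eta\in J.
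\label{Ealpha}
\end{equation}
If $\kappa\ne0$, then $\det(e_1,e_2)=-\kappa(T-S)\ne0$, and we can take $\gamma=\pm1$. If $\kappa=0$, take $\alpha_2=0$. The left side then runs along the line through $(S,T)$ and $(R,R)$, which passes above the interior of $F$, so $\gamma>0$. In both cases $\alpha_1,\alpha_2,\gamma$ stay bounded as $\vartheta$ grows.

Put $\ell=\lfloor n/\vartheta\rfloor$ and $r=n-\ell$. The word $E=\C^{\ell-1}\D$ of X's actions is called the \emph{key}. Form $r$ outcomes from the first $r-\lfloor\sqrt n\rfloor$ terms of the periodic sequence, followed by $\lfloor\sqrt n\rfloor$ rounds of DC. Let $w$ be X's actions in these outcomes, and let the \emph{script} $b^0$ be Y's actions. The word $w$ begins and ends with D, and its runs of C have bounded length.

The second script $b^1$ is obtained from $b^0$ by changing $q_1$ rounds from DD to DC and $q_2$ rounds from CD to CC. Here $q_i=\alpha_i\ell+o(n)$, and a negative number means the reverse change. We make all changes at positions between $2$ and $n/2$, and place those that lower X's payoff before those that raise it. There is room for this when $\vartheta$ is large.

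Y's strategy depends on X's last $n$ actions as follows.
\begin{itemize}
\item If they end with $Ew_1\cdots w_{j-1}$, where $1\le j\le r$, then Y plays $b^i_j$. Here $i=1$ if this key directly follows another key, and $i=0$ otherwise.
\item If they equal $Ew$, then Y cooperates with probability $\eta$.
\item Otherwise we say that play is \emph{off track}, and Y defects.
\end{itemize}
This strategy belongs to $\Rea_n$, because $i$ matters only for $j\le n/2$, when both keys are still in view.

After a key, X can play a \emph{short block} $wE$ or a \emph{long block} $EwE$. The total payoffs of a short block with script $b^0$ have the form $(U_0,V_0)+\eta e_2$. A long block takes $\ell$ more rounds and adds
\[
(U_1,V_1)=(\ell-1)(S,T)+(P,P)+q_1e_1+q_2e_2 .
\]
By construction, $(U_0,V_0)/n\to(u_0,v_0)$ and $(U_1,V_1)/\ell\to(u_0,v_0+\gamma)$. Both blocks give X the same mean $\bar u=U_1/\ell$ when $\eta=\eta^*$, where
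\[
U_0+\eta^*(R-S)=n\bar u .
\]

We can arrange that $\eta^*\in J$. For $q_i=\lfloor\alpha_i\ell\rfloor$, the equation gives $\eta^*=o(n)$. Raising $q_1$ by one raises $\eta^*$ by $(n/\ell)(T-P)/(R-S)$, which has an irrational limit. A change of $q_1$ by $o(n)$ therefore makes $\eta^*$ bounded and places it in $J$ modulo $1$. Finally, a bounded number of changes between CD and CC, made in the first half of both scripts, shifts $\eta^*$ by the required integer.

\subsection{Analysis of the better informed player}
\label{S4-2}
Let $\sigma$ be the following pure strategy. If X's actions since its last key form a proper prefix of $w$, possibly empty, then X plays the next letter of $w$. Otherwise X completes a key as soon as possible. We show that, at $\eta=\eta^*$, every deviation from $\sigma$ has a negative advantage, with one exception. Playing C just after a \emph{single key}, one that does not directly follow another, has advantage zero.

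Measure payoffs relative to $\bar u$, which tends to $u_0>P$. A key played against defection costs $K=(\ell-1)(\bar u-S)+\bar u-P>0$. Since $U_1=\ell\bar u$, the script $b^1$ pays X exactly $K$ more than $b^0$. So we may take the bias to be $0$ just after a single key and $K$ just after a double key. There are five cases.

(i) Just after a key, playing C leads to a double key and has value $-K+K=0$. This is a tie after a single key and a loss after a double key.

(ii) Off track, Y defects until the next key, so every round is costly. A deviation leads to a longer completion, which ends with the shortest one and does not create a double key. It is strictly worse.

(iii) After $Ew$, following $\sigma$ has value $\eta(R-S)-K$, and deviating has value $\eta(T-P)+P-\bar u-K$. The difference $\bar u-P-\eta\kappa$ is positive by Eq.~(\ref{Eeta}).

(iv) In the final $\lfloor\sqrt n\rfloor$ rounds of $w$, except the first of them, deviating starts the key early and has value $R-S-K$. Following has value at least $T-\bar u+\eta(R-S)-K$, which is larger by Eq.~(\ref{Eeta}).

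(v) At any other position $j\ge2$ of $w$, deviating has value at most $-K+O(1)$, because the runs of C are bounded. Following has value at least $-K+\lfloor\sqrt n\rfloor(T-\bar u)-O(1)$. Here we use $u^\circ>\bar u$ and the ordering of the changes in $b^1$, which makes their remaining sum nonnegative.

Thus X is free to choose the type of block after each single key. We use this freedom to define $x$, which agrees with $\sigma$ unless X's last $n$ actions are $wE$. At such a history, X reviews Y's last $n$ actions. Y \emph{passes} if the first $r$ of them equal one of the scripts $b^i$. In that case X starts a long block with probability $z_{ib}$, where $b$ is Y's action at position $r+1$. If Y fails, then X starts a short block when $\gamma>0$ and a long block when $\gamma<0$.

Put $z_i=\eta z_{i\C}+(1-\eta)z_{i\D}$. The fraction of long blocks is $\rho=z_0/(1-z_1+z_0)$, and the mean block length is $Z=n+\rho\ell$. Therefore
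\begin{equation}
u=\bar u+\frac{(\eta-\eta^*)(R-S)}{Z},\qquad v=\frac{V_0-\eta(T-R)+\rho V_1}{Z},\qquad Z\,\partial_\eta v=\Gamma\,\partial_\eta\rho-(T-R),
\label{Eblock}
\end{equation}
where $\Gamma=V_1-\ell v=(\gamma+o(1))\,n\ell/Z$ is of order $n$.

Set all $z_{ib}$ to $1/2$, except that $z_{0\C}=1/2+t$ if $\gamma>0$, and $z_{1\C}=1/2-t$ if $\gamma<0$. Then
\[
\rho=\frac12+\operatorname{sgn}(\gamma)\,\frac{t\eta}{2(1+t\eta)} .
\]
At $\eta=\eta^*$, the equation $\partial_\eta v=0$ has a simple root $t>0$ of order $1/n$, which we choose. There
\begin{equation}
H=\partial_\eta^2v=\Gamma\,\partial_\eta^2\rho/Z<0 .
\label{EH}
\end{equation}

Next take $\phi=\eta^*-\eta$, and write $\partial_{ib}=\partial/\partial z_{ib}$. By Eq.~(\ref{Eblock}), $d$ is a positive multiple of the vector $z_{ib}(1-z_{ib})\partial_{ib}\rho$ on the four review histories that occur without errors. It vanishes elsewhere. At $t=0$ we have $\partial_{i\C}\rho=\eta/2$ and $\partial_{i\D}\rho=(1-\eta)/2$. Since $\partial_\eta\rho=O(1/n)$ and $\partial_{ib}\Gamma=O(n)$, the number $c$ is a positive multiple of
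\begin{equation}
\sum_{i,b}z_{ib}(1-z_{ib})\,\partial_{ib}\rho\,\big(\Gamma\,\partial_{ib}\partial_\eta\rho+O(1)\big)=\Gamma\Big(\frac{2\eta^*-1}{8}+o(1)\Big).
\label{Ec}
\end{equation}
This is positive by Eq.~(\ref{Ealpha}). As $\nu=-1$, we obtain $\nu H^{-1}c>0$.

\subsection{Mechanism of exploitation: forgetting leads to compliance}
\label{S4-3}
Fix a large $n$ and let $\epsilon>0$ be small. Both $(\sigma,y)$ and $(x,y)$ have a single recurrent class at $\epsilon=0$, so all quantities above vary smoothly with $\epsilon$.

Under $(\sigma,y)$, the advantage of C is the same at all histories that end with a single key, because future play ignores the earlier past. At $\epsilon=0$ it equals $-\ell(\eta-\eta^*)(R-S)/n$. By the implicit function theorem, we can adjust $\eta^*$ to keep it zero, and then adjust $t$ to keep $\partial_\eta v=0$. The other deviations from $\sigma$ keep their negative advantages, so $x$ is a best reply. The strict inequalities for $H$ and $c$ from Eqs.~(\ref{EH}) and (\ref{Ec}) also persist.

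It remains to check Y's unused actions. For each cell, we must show that the unused action has a negative mean advantage, conditional on that cell. Advantages converge as $\epsilon\to0$, so we evaluate them at $\epsilon=0$.

\textbf{Case 1: the cell ends with $Ew_1\cdots w_{j-1}$, where $2\le j\le r$.} X's actions since the key do not depend on Y's actions since the key. Conditional on the cell, Y has therefore followed its script so far with probability at least $1-n\epsilon$. In that event a single deviation makes Y fail, since the two scripts differ in more than one position. The immediate gain is at most $T-S$. Y's values for a long and a short next block differ by $\Gamma/(1-z_1+z_0)$, and failure selects the worse of the two. The loss is thus $(1/2+o(1))|\Gamma|$, which is of order $n$ and exceeds the gain.

\textbf{Case 2: the cell ends with a key.} Y is prescribed D, and C causes an immediate loss. If this round is reviewed, it is at position $1$, where both scripts prescribe D. So C cannot help later.

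\textbf{Case 3: the cell is off track.} Again C causes an immediate loss. X now completes a key at once, so the present round lies within that key. Y's action can enter a review only at position $r+1$, which requires that the cell end with $w$. Since the cell is not $Ew$, the previous round was off track as well. Otherwise the last key would end one position before or after the boundary at the start of this copy of $w$, which would force $w_1=\dots=w_{r-1}$. Hence Y intended D at position $r$, where both scripts prescribe C. The conditional probability of passing is at most $\epsilon$, and the immediate loss dominates.

Lemma~\ref{L1} with $k=1$ now shows that $(x,y)$ is stable. As $\epsilon\to0$, its payoffs approach $(u_0,\,v_0+\gamma\rho\ell/Z)+o(1)$. This is as close to $(u^\circ,v^\circ)$ as we wish when $\vartheta$ and $n$ are large, which proves Theorem~\ref{T1}. \qed

Case 1 shows the role of self-reference. A player who knew that it had already failed would defect for the rest of the block, since further deviations cost nothing. The reactive player cannot see its own error, and X does not reveal it until the block ends. Every deviation is therefore evaluated as if it were the first.

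\section{Generality of the one-sided folk theorem}
\label{S5}
\subsection{Generality over classes}
\label{S5-1}
We now fix a finite game, an error rate $\epsilon>0$, and an arbitrary class $\mathcal Y$ of depth $n$. Let $y^*$ be an interior strategy, and let $\sigma\in\Mem_n$ be a pure best reply to it. We call $(\sigma,y^*)$ a \emph{switching pair} if there are a history $s\in\Omega^n$ and an action $a_1\ne a_0:=\sigma(s)$ for which
\[
\phi(y)=\Delta^U_{\sigma,y}(s,a_1),\qquad \gamma(y)=\Delta^V_{\sigma,y}(s,a_1)
\]
satisfy the following conditions.
\begin{itemize}
\item[(S1)] $\phi(y^*)=0$ and $\nu=\nabla\phi(y^*)\ne0$.
\item[(S2)] $\gamma(y^*)\ne0$.
\item[(S3)] Every pure best reply to $y^*$ in $\Mem_n$ remains a best reply to all nearby $y$ with $\phi(y)=0$.
\end{itemize}
In words, X has a regular tie whose resolution matters to Y. No optimality is required of $y^*$.

\begin{theorem}
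\label{T3}
Let $(\sigma,y^*)$ be a switching pair and let $\delta>0$. For all sufficiently large $m$, learning between $\Mem_m$ and $\mathcal Y$ has a stable fixed point at which Y's strategy is within $\delta$ of $y^*$ and the payoffs are within $\delta$ of those of $(\sigma,y^*)$.
\end{theorem}

We consider strategies that follow $\sigma$, except that X intends $a_1$ with probability $z_h$ at histories $h\in\Omega^m$ that end with $s$. Write $\partial_h=\partial/\partial z_h$. By Eq.~(\ref{Ediff}),
\begin{equation}
u(z,y)=u(\sigma,y)+\phi(y)\rho,\qquad v(z,y)=v(\sigma,y)+\gamma(y)\rho,\qquad \rho(z,y)=\sum_hp_hz_h .
\label{Erho}
\end{equation}

Call a round \emph{marked} if it follows $s$ and X's realized action is $a_0$. An \emph{excursion} starts with a marked round and lasts until the history again ends with $s$. Play alternates between excursions and possibly empty waiting intervals. Because of errors, the length of each of these pieces has an exponential tail, uniformly in the past, $z$, and $y$. The excursions are independent and identically distributed, with a law that depends only on $y$.

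The \emph{record} of an excursion lists Y's first realized action in each cell, with a blank for each cell not visited. Let $\Xi$ be the finite set of possible records, and let $\theta(y)$ be their law, which is smooth and positive.

Every cell is visited with positive probability. To see this, choose an outcome $o=(a_0,b)$ different from the last outcome of $s$, and an outcome $o'$ different from the first and last outcomes of $s$. For any $s'\ne s$ in $\Omega^n$, the word $s\,o\,(o')^ns'$ contains $s$ only at its start. Conditional on a visit to $I$, the recorded action is $b$ with probability $(1-\epsilon)y_{I,b}+\epsilon/|B|$. Hence $y$ is a smooth function of $\theta(y)$.

Put $N=\lfloor\sqrt{(m-n)/2}\rfloor$. A history is \emph{regular} if it ends at the end of an excursion, and each of the last $N$ excursions and each waiting interval between them has length at most $N$. This can be decided from the last $m$ outcomes. A \emph{test} is a function $\zeta:\Xi^N\to[0,1]$. It defines a strategy $z[\zeta]$, which applies $\zeta$ to the last $N$ records at regular histories and is zero elsewhere. Let $\Ex_y\zeta$ be the mean of $\zeta$ under $\theta(y)^{\otimes N}$.

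A \emph{cycle} consists of a waiting interval and the following excursion. Under a test, X departs from $\sigma$ only in the first round of a cycle. Let $L_i(y)$ be the expected length of a cycle in which X first intends $a_i$, and put
\[
\tilde\rho(f,y)=\frac{f}{(1-f)L_0(y)+fL_1(y)} .
\]
Below, \emph{negligible} means exponentially small in $N$, and \emph{polynomially bounded} means bounded by a power of $m$.

\begin{lemma}
\label{L2}
For large $m$, the following hold uniformly in $\zeta$, $y$, and $h$.
\begin{itemize}
\item[(i)] Within sup-distance $m^{-2}$ of $z[\zeta]$, the functions $\log p_h$ and $p_h^{-1}\partial_h\rho$ are polynomially bounded. So are their derivatives of each fixed order, taken in directions of sup norm at most one in $(z,y)$.
\item[(ii)] The difference $\rho(z[\zeta],y)-\tilde\rho(\Ex_y\zeta,y)$ is negligible. So are its derivatives of each fixed order, taken in $y$ and along a segment between two tests.
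\item[(iii)] At $z[\zeta]$, the ratio $p_h^{-1}\partial_h\rho$ is bounded below by a positive constant for regular $h$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) We use a shift coupling \cite{Aldous1993}. Start two copies of the chain under $z[\zeta]$ from arbitrary histories, and give them the same first $N$ new excursions. From the end of the $N$th excursion in each copy, use common randomness. Unless some piece is longer than $N$, the copies then act identically, and their histories coincide after $m$ further rounds. The times needed have mean $O(m)$, and the probability of failure is negligible.

Thus, if $K$ is a sufficiently large multiple of $m$, any two rows of $\bar\bM=K^{-1}\sum_{t<K}\bM^t$ are within $1/4$ in total variation. Changing $z$ by $m^{-2}$ moves each row by $O(1/m)$, so the rows remain within $1/2$.

Every nonzero transition probability is at least $\epsilon^2/|\Omega|$, so $p_h\ge(\epsilon^2/|\Omega|)^m$. For some $j=O(m)$, the matrix $\Pi=\bar\bM^j$ therefore satisfies $|\Pi_{h'h}-p_h|\le p_h/2$. Each entry of $\Pi$ is a nonnegative combination of products of $O(m^2)$ transition probabilities. Hence each derivative of $\Pi_{h'h}$ is at most a polynomial times $p_h$.

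Now differentiate $p=p\Pi$ a total of $r\ge1$ times. Since $\sum_{h'}\partial^rp_{h'}=0$, the term of highest order in $p$ on the right is
\[
\sum_{h'}(\partial^rp_{h'})(\Pi_{h'h}-p_h),
\]
whose modulus is at most $\frac12p_h\max_{h'}|\partial^rp_{h'}|/p_{h'}$. It can be absorbed on the left. Induction on $r$ then bounds $|\partial^rp_h|/p_h$ polynomially.

Let $\beta$ be the bias of the reward that counts the rounds in which X intends $a_1$ after $s$. This reward has mean $\rho$, so Eq.~(\ref{Ediff}) gives
\begin{equation}
p_h^{-1}\partial_h\rho=1+\Ex[\beta(h')\mid h,a_1]-\Ex[\beta(h')\mid h,a_0].
\label{Ecount}
\end{equation}
As $\bar\bM$ contracts oscillations by $1/2$, any solution of $\beta-\bM\beta=f$ satisfies $\operatorname{osc}\beta\le2K\operatorname{osc}f$. Applying this bound to the equation for $\beta$ and to its successive derivatives proves (i).

(ii) Let $\bar z$ be the long-run mean of $z$ at the starts of cycles. Counting rounds and rewards per cycle gives $\rho=\tilde\rho(\bar z,y)$. The records are independent with law $\theta(y)$, and a negligible fraction of cycles start at irregular histories. Hence $\bar z-\Ex_y\zeta$ is negligible. Both functions in (ii) have polynomially bounded derivatives of every fixed order. Approximating derivatives by finite differences, with a suitably chosen exponentially small step, shows that the derivatives of their difference are negligible too.

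(iii) Start two copies from the regular history $h$, with intended actions $a_1$ and $a_0$. Give them the same next excursion and use common randomness afterwards. Except with negligible probability, they receive the same rewards after the first cycle, and their histories coincide $m$ rounds later. The exceptional event contributes negligibly, because $\operatorname{osc}\beta$ is polynomially bounded and cycle lengths have exponential tails. Up to a negligible error, the quantity in Eq.~(\ref{Ecount}) is therefore
\[
1-\rho\,(L_1-L_0)=\frac{L_0}{(1-\bar z)L_0+\bar zL_1},
\]
which is bounded away from zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
We first create a peak in Y's payoff with a pure strategy of X. We then let X randomize only at histories where its learning pushes the peak back toward the tie.

\textbf{Step 1: a peak near the tie.} Put $\tilde v(f,y)=v(\sigma,y)+\gamma(y)\tilde\rho(f,y)$. By (S2), $\partial_f\tilde v\ne0$ for $y$ near $y^*$. Fix $f^*\in(0,1)$ so small that $v^*=\tilde v(f^*,y^*)$ is within $\delta/2$ of $v(\sigma,y^*)$. For $y$ in a small ball about $y^*$ and for small $|\tau|$, the implicit function theorem gives a smooth $f_\tau(y)\in(0,1)$ with
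\begin{equation}
\tilde v(f_\tau(y),y)=v^*-\tfrac12|y-y^*-\tau\nu|^2 .
\label{Epeak}
\end{equation}
Since $y$ is a smooth function of $\theta(y)$, we can write $f_\tau(y)=\hat f_\tau(\theta(y))$. Here $\hat f_\tau$ maps the simplex of distributions on $\Xi$ to $[0,1]$ and is jointly smooth in $\tau$ and its argument.

Let $\zeta_\tau$ be the test that applies $\hat f_\tau$ to the empirical distribution of the $N$ records. Then $\Ex_y\zeta_\tau$ is a Bernstein polynomial of $\hat f_\tau$. Bernstein polynomials of a smooth function converge together with their derivatives, so $\Ex_y\zeta_\tau\to f_\tau(y)$ in $C^2$, uniformly in $\tau$. Consequently $\tilde v(\Ex_y\zeta_\tau,y)$ has a unique maximizer in the ball, which is continuous in $\tau$ and converges uniformly to $y^*+\tau\nu$. By (S1), we can choose $\tau=\tau_N\to0$ so that $\phi$ equals $e^{-\sqrt N}$ at this maximizer.

\textbf{Step 2: a pure test.} Sequences of records with the same empirical distribution are equally likely. Within each such group, replace the values of $\zeta_\tau$ by zeros and ones, changing their sum by less than one. There are at most $(N+1)^{|\Xi|}$ groups, and each sequence has negligible probability. So the mean of the resulting test $\zeta$ differs negligibly from $\Ex_y\zeta_\tau$ in $C^2$.

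Put $z^0=z[\zeta]$. By Lemma~\ref{L2}(ii), $v(z^0,\cdot)$ has a unique maximizer in the ball, which tends to $y^*$, and its Hessian $H$ tends to minus the identity. By Lemma~\ref{L2}(i), the same holds for all $z$ within $O(e^{-\sqrt N})$ of $z^0$. Denote the maximizer by $y(z)$, and put $\Phi(z)=\phi(y(z))$. Then
\begin{equation}
0<\Phi(z^0)<2e^{-\sqrt N},\qquad \partial_h\Phi=-\nabla\phi^\top H^{-1}\nabla(\gamma\,\partial_h\rho).
\label{EPhi}
\end{equation}

\textbf{Step 3: histories with restoring feedback.} Choose an affine function $g$ with $g(y^*)=1/2$ such that
\[
\partial_f\tilde v(f_0(y),y)\,(1-f_0(y))\,g(y)
\]
has gradient $-\nu$ at $y^*$. This is possible because the factor multiplying $g$ is nonzero. Represent $g$ near $y^*$ by a function $\hat g$ as in Step 1. Let $\zeta'$ be $1-\zeta$ times the value of $\hat g$ at the empirical distribution. Then $\zeta+\zeta'$ is a test, and $\Ex_y\zeta'\to(1-f_0)g$ in $C^1$ near $y^*$.

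Put $e=z[\zeta']$. Lemma~\ref{L2}(ii) gives $\partial_e\nabla v\to-\nu$ at $(z^0,y(z^0))$, and therefore $\sum_he_h\partial_h\Phi\to-|\nu|^2$. Let
\[
\mathcal G=\{h\text{ regular}:\ z^0_h=0,\ \ \partial_h\Phi(z^0)\le-\tfrac13|\nu|^2p_h\}.
\]
We have $0\le e_h\le1$, and $e$ is supported on regular histories with $z^0_h=0$. Histories outside $\mathcal G$ thus contribute at least $-|\nu|^2/3$ to the sum. It follows that $\sum_{h\in\mathcal G}\partial_h\Phi(z^0)\le-|\nu|^2/3$ for large $m$.

\textbf{Step 4: the fixed point.} Consider $z^t=z^0+t\mathbf 1_{\mathcal G}$ for $0\le t\le12e^{-\sqrt N}/|\nu|^2$. By Lemma~\ref{L2}(i) and Eq.~(\ref{EPhi}), the quantities $\log p_h$, $p_h^{-1}\partial_h\rho$, and $p_h^{-1}\partial_h\Phi$ change by $o(1)$ along $(z^t,y(z^t))$, uniformly in $h$. Together with Lemma~\ref{L2}(iii), this yields
\[
\partial_h\rho>0,\qquad \partial_h\Phi(z^t)\le\tfrac12\,\partial_h\Phi(z^0)<0\qquad(h\in\mathcal G).
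\]
Hence $\Phi(z^t)=0$ for some $t>0$ in this range. We apply Lemma~\ref{L1} at the corresponding point.

By (S3) and continuity, the sets of optimal actions are constant on $\{\phi=0\}$ near $y^*$. They contain the actions of $\sigma$, as well as $a_1$ after $s$. So $z^t$ is a best reply and (b) holds. Condition (a) holds because $y(z^t)$ is a nondegenerate interior maximum.

By Eq.~(\ref{Erho}), $d_h=t(1-t)\partial_h\rho>0$ on $\mathcal G$. Elsewhere X is pure and $d$ vanishes. Therefore $\nabla\phi^\top H^{-1}c=-\sum_hd_h\partial_h\Phi>0$. Finally, $|c|$ is at most $t$ times a polynomial and tends to zero, while $G$, $H$, and $\nabla\phi$ have nondegenerate limits. The point is stable, and its payoffs tend to $(u(\sigma,y^*),v^*)$.
\end{proof}

\subsection{Generality over games}
\begin{proof}[Proof of Theorem~\ref{T2}]
By Theorem~\ref{T3}, it suffices to find, for large $n$ and small $\epsilon$, a switching pair with payoffs near a given interior point of $F_X$.

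\textbf{Step 1: two schedules.} Some row $U(a^\dagger,\cdot)$ is not constant, since otherwise $\underline u=\max U$ and $F_X$ has no interior. Choose distributions $\mu^1,\mu^2$ on $\Omega$, with full support and rational marginals on $A$, whose payoffs $(\bar u,v_1)$ and $(\bar u,v_2)$ are near the target, with $\bar u>\underline u$ and $v_1\ne v_2$. To obtain them, represent two interior points of $F$ by distributions of full support, approximate the marginals, and correct X's payoff within the row $a^\dagger$. Also choose a fully mixed action $\mu^0$ of Y with $\max_aU(a,\mu^0)<\bar u$.

For $i=1,2$, let \emph{schedule} $i$ be a periodic sequence of X's actions whose frequencies are the marginal of $\mu^i$. Let each action form a single run in a period, and let the two periods differ. Then there is $\ell$ such that any $\ell$ consecutive terms determine both the schedule and its phase.

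For $n>\ell$, define an interior reactive-$n$ strategy $y^\tau$ as follows. If X's last $n$ actions occur in schedule $i$ and are followed there by $a$, then Y plays $\mu^i(\cdot\mid a)$. Otherwise Y plays $\mu^0$. In the case $i=1$, $a=a^\dagger$, we also move a small probability $\tau$, of either sign, from a minimizer of $U(a^\dagger,\cdot)$ to a maximizer.

\textbf{Step 2: the best replies.} Consider the graph whose vertices are the words in $A^n$ and whose edges append one action and delete the oldest. For any strategy of X, the stationary edge frequencies are a convex combination of simple cycles, and $u$ and $v$ are linear in these frequencies.

At $\epsilon=\tau=0$, each schedule gives a cycle with mean $\bar u$ for X. For large $n$, every other simple cycle has a smaller mean. Indeed, a stretch along a schedule, including the action that leaves it, has an excess over $\bar u$ bounded independently of $n$. It is followed by at least $n-\ell$ rounds against $\mu^0$. A cycle that never meets a schedule faces only $\mu^0$. Fix such an $n$.

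Let $g(\sigma,y)$ be the derivative of $u(\sigma,\cdot)$ at $y$ in the direction $dy^\tau/d\tau$. If $\sigma$ is a best reply to $y^\tau$, its bias does not depend on Y's actions. By Eq.~(\ref{Ediff}), $g(\sigma,y^\tau)$ is then also linear in the edge frequencies. At $\epsilon=0$, this linear function equals some $g_1>0$ on cycle 1 and zero on cycle 2.

As $\epsilon\to0$, X can approach the frequencies of either cycle by returning to it along a shortest path after each error. We obtain two conclusions, uniformly over best replies to $y^\tau$.
\begin{itemize}
\item As $(\epsilon,\tau)\to0$, the triple $(u,v,g)$ approaches the segment from $(\bar u,v_2,0)$ to $(\bar u,v_1,g_1)$.
\item For fixed small $\tau\ne0$ and $\epsilon\to0$, $g$ tends to $g_1$ if $\tau>0$ and to $0$ if $\tau<0$.
\end{itemize}

Let $Q$ be the number of pure strategies in $\Mem_n$. Choose $\tau_0$ and then $\epsilon$ so small that, for $|\tau|\le\tau_0$, all best replies have payoffs near the target, and any two whose values of $g$ differ by at least $g_1/(2Q^2)$ have different values of $v$. We also require that $g$ at $\tau_0$ exceed $g$ at $-\tau_0$ by at least $g_1/2$.

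The best-reply payoff is attained by a pure strategy that refers only to X's own actions, and the payoff of such a strategy is affine in $\tau$. So the best-reply payoff is a maximum of at most $Q$ affine functions, and each value of $g$ is a subgradient of it. Its slope therefore jumps by at least $g_1/(2Q)$ at some $\tau^*\in[-\tau_0,\tau_0]$.

\textbf{Step 3: a regular tie.} For pure $\sigma,\sigma'\in\Mem_n$, the difference $u(\sigma,y)-u(\sigma',y)$ is rational in $y$, with a denominator that does not vanish on Y's strategy space. List the distinct irreducible factors of all the nonzero numerators. Let $\Sigma$ be the set where at least two of them vanish. It is algebraic of codimension at least two, so its complement in any ball is dense and connected.

Take a small ball $O$ about $y^{\tau^*}$ in Y's whole strategy space. We require that every pure best reply to a point of $O$ be a best reply at the center, and that its payoffs stay near the target. We also require that any two pure strategies whose values of $g$, or of $v$, differ at the center continue to differ throughout $O$.

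Let $\mathcal B$ be the set of pure strategies that are best replies somewhere in $O\setminus\Sigma$. Link two of them if they differ at a single history and are best replies at a common point of $O\setminus\Sigma$. The pure best replies at any one point form a product set, so they are connected by links. Each strategy is a best reply on a closed set, and $O\setminus\Sigma$ is connected. Hence all of $\mathcal B$ is connected by links.

By density and finiteness, some member of $\mathcal B$ is a best reply to $y^\tau$ along a sequence $\tau\downarrow\tau^*$, and some member along a sequence $\tau\uparrow\tau^*$. Their values of $g$ at the center are the two one-sided slopes. On a path of fewer than $Q$ links between them, some linked pair $\sigma,\sigma'$ has values of $g$ that differ by at least $g_1/(2Q^2)$. Its values of $v$ differ as well.

Let $y^*\in O\setminus\Sigma$ be a point where both are best replies, let $s$ be the history at which they differ, and put $a_1=\sigma'(s)$. By Eq.~(\ref{Ediff}), their payoff differences are positive multiples of $\phi$ and $\gamma$. This gives (S1) and (S2).

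Exactly one of the listed factors vanishes at $y^*$, and near $y^*$ its zero set is $\{\phi=0\}$. The payoff difference between any two pure best replies to $y^*$ either vanishes identically or contains this factor. These replies thus remain tied on $\{\phi=0\}$, while all other pure strategies remain worse. This gives (S3).
\end{proof}

\subsection{Exploitation of short memories}
In the PD, Theorem~\ref{T3} also applies when Y keeps one of the two basic classes of depth one.

\begin{corollary}
\label{C1}
The following payoffs are approached arbitrarily closely by stable fixed points, if $\epsilon$ is sufficiently small and then $m$ is sufficiently large.
\begin{itemize}
\item[(i)] $(T,S)$, for $\Mem_m$ against $\Mem_1$ in every PD.
\item[(ii)] $(1+4q,\,1-q)$ with any $0<q<3/5$, for $\Mem_m$ against $\Rea_1$ with $(T,R,P,S)=(5,3,1,0)$.
\end{itemize}
\end{corollary}
\begin{proof}
Let $\sigma$ be unconditional defection, $s=\D\D$, and $a_1=\C$. We compute at $\epsilon=0$. The chains have a single recurrent class, so simple zeros and strict inequalities persist under small perturbations.

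(i) Let Y cooperate with probabilities $r,1,1,q$ after CC, CD, DC, DD, where $q>0$. The payoffs are $(T,S)$. With $\omega=(1-q)/q-(1-r)$, we have
\[
\phi=-q(T-R)-(1-q)(T-S)+(T-P)\omega,\qquad \gamma=q(R-S)+(1-q)(T-S)-(P-S)\omega .
\]
For $r=1$, the polynomial $q\phi$ has degree at most two, is positive at $q=0$, and is negative at $q=1$. It therefore has a simple root in $(0,1)$. This continues to a root $q(r)$ with $q'(r)\ne0$, since $\partial_r\phi\ne0$.

The combination $(P-S)\phi+(T-P)\gamma$ is an affine function of $q$ alone, and it is positive at $q=1$. So it vanishes for at most one $q$, and $\gamma\ne0$ at $q(r)$ when $r$ is slightly below $1$. At the other three histories, the advantage of C is close to $R-T<0$. Now move the two probabilities equal to $1$ slightly inward, introduce errors, and adjust $q$ to keep $\phi=0$. X has only one tie, so (S1)--(S3) hold.

(ii) Let Y cooperate with probability $r$ after X's C and $q$ after X's D. The payoffs are $(1+4q,1-q)$, and we find $\phi=4r-5q-1$ and $\gamma=4-r>0$. Take $r=(1+5q)/4\in(q,1)$. After X's own C, the advantage of C is $\phi-(r-q)<0$. The advantages after DC and DD coincide for every $\epsilon$ and every reactive strategy, which gives (S3).
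\end{proof}

\section{Summary and discussion}
We have determined the locally stable payoffs of mutual learning under two kinds of information asymmetry, in the limit of long memories and rare errors. The first is self-reference in the PD. The second is a large difference in memory length in a general game with a full-dimensional $F_X$. In both cases the answer is the feasible set cut by a single inequality, the individual rationality constraint of the better informed player.

This changes the interpretation of the findings in \cite{Fujimoto2021}. The better informed learner can indeed be exploited, since it accommodates the opponent by best replying. The same property sets a floor on its payoff. The less informed learner has no corresponding floor. It can settle for almost $S$ in the PD, although unconditional defection belongs to its class and secures about $P$. There is no conflict with the uselessness of extra memory against a fixed opponent \cite{Press2012}. In our constructions, X uses its extra information only to choose among best replies. This leaves its present payoff unchanged, but it determines where the opponent's learning stops.

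Our results show that these outcomes have open basins of attraction, without showing how large the basins are. They therefore do not contradict the simulations of \cite{Fujimoto2021} at depth one with the standard payoffs. The memory required in Theorem~\ref{T2} may be very long and depends on the error rate. We have also not bounded the average payoffs of trajectories that oscillate forever. It remains open whether one extra round of memory suffices for Theorem~\ref{T2}, and which payoffs are stable when the two players' information is incomparable.

\end{document}
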